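# Learning the Exact Stable Matching in Large Cooperative D2D Networks with Random Relay Rates

Claude

*Autonomous unpublished manuscript*

**Abstract—**In cooperative device-to-device (D2D) communication, cellular users (CUs) pay D2D pairs for relaying with air time set by Nash bargaining, and must learn the relay rates from noisy feedback. A stable matching is known to be learnable in the limit. This paper studies how fast. We assume that the rates are drawn independently from smooth, light-tailed laws, that the noise is subexponential, that each user has at most $D$ potential partners, and that ties between equal offers go to the larger relative rate. We give a local algorithm in which each CU knows only the laws of its own links. In frame $t$, the expected fraction of CUs that are not with their exact stable partner is $O(\beta/\sqrt t+D/t)$, up to powers of $\ln(Dt)$, where $\beta$ is the expected fraction of CUs that have a stable partner. The bound involves neither the number of users nor any preference gap. For Gaussian rates and noise, no algorithm improves the order $\beta/\sqrt t$ on any network, and the term $D/t$ is needed on time average in the worst case. If ties follow a fixed order of the CUs instead, an error of order $\sqrt{D/t}$ can be unavoidable.

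**Index Terms—**Cooperative D2D communication, stable matching, incomplete information, convergence rate, posterior sampling.

## I. Introduction

Cooperative D2D communication lets a D2D transmitter relay the traffic of a CU in return for part of that CU's frame. Yuan, Yang, Feng and Hu [1] fix the time allocation by the Nash bargaining solution (NBS) and treat the pairing as a stable matching problem [2] with unknown relay rates. Their algorithm converges to a stable matching in probability, but no rate is given. They propose two further directions: finding faster algorithms, and using locations to split the network into small groups.

Both directions concern one question: must learning slow down as the network grows? A large network contains nearly tied links somewhere, and these take long to separate. One wrong comparison displaces a CU, which displaces another, and so on. A matching with a single blocking pair can even share no pair with the unique stable matching [3, Prop. 2.1].

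The literature on bandit learning in matching markets, developed in [4], [5], mostly gives guarantees in terms of the smallest preference gap $\Delta$ in the market. With $M$ proposers and $N$ receivers, the per-player regret bounds for general preferences include $O(N\ln T/\Delta^2)$ [6] and $O(M^2\ln T/\Delta^2+N\ln T/\Delta)$ [7]. Results for markets with transfers [8], for structured markets [9] and for Thompson sampling [10] also depend on gaps, as do recent instance-specific analyses [11], [12]. When $M$ CUs draw their rates independently, $\Delta$ is typically of order $1/M$ or less, so a factor $1/\Delta^2$ gives no information before $M^2$ frames. Gap-free learning bounds [13] and fast distributed algorithms for known preferences [14]–[16] concern approximate stability, which by the example above need not identify any stable partner.

This paper shows that, for independent and smoothly distributed rates, competition costs only logarithmic factors. With a suitable tie-breaking rule, the NBS makes both sides rank links by one number, an instance of the alignment studied by Pycia [17]. We prove that errors then travel only a short distance, even though an adaptive learner chooses where they occur. This yields the rate in the abstract (Theorem 1), and a time-averaged version for unknown laws when announcements are broadcast (Theorem 2). Theorems 3 and 4 give the Gaussian lower bounds. Our guarantees are expectations over the random rates, whereas those of [6], [7] hold for each fixed market.

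Three earlier ideas enter the proofs. Lemma 1 follows the gap arguments of smoothed analysis [18]. Short dependency chains are known for greedy algorithms in uniformly random order [19], [20]; Lemma 2 treats links with different laws and paths that need not be monotone. The symmetry between a posterior sample and the truth is used as in Russo and Van Roy [21].

## II. System Model and Problem Formulation

### A. System Model

There are $M$ CUs and any number of D2D pairs. A *link* $e=(m,n)$ joins a CU $m$ to a D2D pair $n$ that can relay for it. The set of links is arbitrary, except that each user is in at most $D$ links, where $D\ge2$. The complete network of [1] is included.

CU $m$ knows its direct rate $R_m^C$, but not the expected relay rate $R^C_{mn}$. The *gain* of link $e$ is $x_e=R^C_{mn}/R^C_m$. In each frame a matching is used, and each matched CU observes one sample of the gain of its link.

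*Information Assumption:* There is a constant $\Lambda\ge1$ with the following properties.

- **(A1)** The gains are independent, and are drawn once. On $[1,\infty)$, the distribution function $F_e$ of $x_e$ is continuously differentiable, takes values in $(0,1)$, and satisfies
$$F_e'(z)\le\Lambda zF_e(z)(1-F_e(z)),\qquad 1-F_e(z)\le\Lambda \mathrm e^{-z/\Lambda}.$$
- **(A2)** Given the gains, all samples are independent. A sample $\xi$ of link $e$ has a law depending only on $e$ and $x_e$, has mean $x_e$, and satisfies $\mathbb E[\exp(|\xi-x_e|/\Lambda)\mid x_e]\le2$.

The laws may differ between links, so they can encode locations and path loss.

One example is the *Gaussian model*, in which $x_e\sim N(a_e,\sigma^2)$ with arbitrary means $|a_e|\le\bar a$, and samples are $N(x_e,\sigma^2)$. Its density condition follows from the standard normal bound $\Phi'(v)\le2(1+|v|)\Phi(v)(1-\Phi(v))$.

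### B. Matching Based Framework

*1) Bargaining:* With time allocation $\alpha$, the CU has utility $(1-\alpha)R^C_{mn}-R^C_m$, and the D2D pair has utility proportional to $\alpha$. As in [1], the NBS is
$$\alpha^*(x_e)=\max\{\alpha_L,\min\{\alpha_U,(1-1/x_e)/2\}\},$$
where $0<\alpha_L\le\alpha_U<1$. For positive gains, the CU's utility increases strictly with $x_e$ and vanishes at $x_0=1/(1-\alpha_L)>1$. A link is *acceptable* if $x_e>x_0$.

The offer $\alpha^*$ is nondecreasing in the gain, and clipping can make offers equal. We let a D2D pair break such ties in favor of the larger gain. Both sides then rank links by gain. A fixed bias per CU is used in [1] instead, and Theorem 4 shows that this choice matters.

*2) Stability:* Given a matching, let $c_v$ be the gain of the link of user $v$, with $c_v=x_0$ if $v$ is unmatched. For $e=(m,n)$, put $\kappa_e=\max\{c_m,c_n\}$.

**Definition 1.** A matching of acceptable links is *stable* if $x_e\le\kappa_e$ for every link $e$.

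Such a matching is also stable in the sense of [1]. Acceptable gains are almost surely distinct, so the best acceptable link belongs to every stable matching. Removing its endpoints and repeating shows that the stable matching is unique. It is the *greedy matching*, obtained by scanning acceptable links in decreasing order of gain.

Denote this matching by $\mu$. From now on $c_v$ and $\kappa_e$ refer to $\mu$. The *gap* of a link $f\notin\mu$ is $\gamma_f=\kappa_f-x_f\ge0$. We write $\kappa_f(y)$ and $\gamma_f(y)$ when another vector $y$ replaces $x$.

If $\pi_t$ is the matching used in frame $t$, define
$$\varepsilon(t)=\frac1M\sum_m\Pr\{\pi_t(m)\ne\mu(m)\},\qquad \beta=\frac{\mathbb E|\mu|}{M}\le1.$$
Being unmatched counts as having the partner $\emptyset$. A CU that is exploring another partner counts as an error.

## III. Learning the Stable Matching with Incomplete Information

In this section, constants depend only on $\Lambda$ and $\alpha_L$. For an integer $B\ge1$, set
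$$\ell=\ln(D(B+2)),\quad A=x_0+\Lambda(3\ell+\ln\Lambda),\quad L=\Lambda A,\quad q=\ln(2D^2),$$
$$\delta=\min\Big\{\frac{x_0-1}2,\frac1{41Lq}\Big\},\qquad k=k(B)=\lceil2A/\delta\rceil .$$
Then $L=O(\ell)$, $1/\delta=O(\ell^2)$, $2\ell\le k=O(\ell^3)$, and $\Pr\{x_e>A\}\le \mathrm e^{-3\ell}$.

Let $\psi_e=-\ln F_e$. Since $\psi_e\ge1-F_e$, (A1) gives
$$-(\ln(1-F_e))'\le L,\qquad-(\ln\psi_e)'\le L\qquad\text{on }[1,A].\tag{1}$$

### A. Sensitivity of the Stable Matching

We first bound the number of near ties by the size of the matching, rather than by the number of links.

**Lemma 1.** For $0<u\le\delta$, the expected number of links $f\notin\mu$ with $\gamma_f\le u$ and $\kappa_f\le A$ is at most $2Lu\beta M$.

*Proof:* Let $\mu'$ be the stable matching of the network without $f$, and let $\kappa'_f$ be computed from $\mu'$. This number is independent of $x_f$.

If $x_f\le\kappa'_f$, then $\mu'$ is stable in the full network. Conversely, if $f\notin\mu$, then $\mu$ is stable without $f$. By uniqueness, almost surely
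$$f\in\mu\iff x_f>\kappa'_f,\tag{2}$$
and $\kappa_f=\kappa_f'$ when $f\notin\mu$.

Condition on $\kappa'_f=\kappa\le A$. By (1),
$$\Pr\{\kappa-u\le x_f\le\kappa\}\le(\mathrm e^{Lu}-1)(1-F_f(\kappa))\le2Lu\Pr\{x_f>\kappa\}.$$
Hence $f$ is counted with probability at most $2Lu\Pr\{f\in\mu\}$. Sum over $f$. ∎

A *chain* is a simple path $m_1,n_1,m_2,\dots,n_k,m_{k+1}$ in which $e_i=(m_i,n_i)\in\mu$ and $f_i=(m_{i+1},n_i)\notin\mu$ for $1\le i\le k$. It is *tight* if
$$x_{f_i}>1\ \text{ and }\ \kappa_{f_i}\le A\ \text{ for all }i,\qquad\sum_{i=1}^k\gamma_{f_i}\le k\delta .$$
Let $Q$ be the number of tight chains. The next lemma is the main estimate.

**Lemma 2.** $\mathbb EQ\le M\mathrm e^{-k}$.

*Proof:* Let $\mathcal R$ consist of $\mu$ and the gains on $\mu$. By Definition 1, on the event $\mu=\nu$ these gains have density
$$\prod_{e\in\nu}F_e'(x_e)\prod_{f\notin\nu}F_f(\kappa_f)=\prod_{e\in\nu}\frac{F_e'(x_e)}{F_e(x_e)}\,\exp\Big(-\sum_{g}\psi_g(\kappa_g)\Big)\tag{3}$$
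on $(x_0,\infty)^\nu$, where $g$ runs over all links. Given $\mathcal R$, the other gains are independent, and $x_f$ has its original law conditioned on $x_f\le\kappa_f$.

*Step 1: an exponential moment.* For a D2D pair $n$, put $Z_n=\sum_{g\ni n}\psi_g(\kappa_g)$. Fix a set $S$ of $k$ D2D pairs, and replace $F_g$ by the distribution function $F_g^{1/2}$ on every link meeting $S$. This multiplies (3) by $2^{-j}\exp(\frac12\sum_{n\in S}Z_n)$, where $j\le k$ is the number of matched members of $S$. The new density, summed over $\nu$, also has total mass one. Therefore
$$\mathbb E\exp\Big(\frac12\sum_{n\in S}Z_n\Big)\le2^k.$$

Fix $m_1$. At most $D^{2k}$ sets $S$ occur as the D2D pairs of a simple path of $2k$ links starting at $m_1$. Using $z\le q\,\mathrm e^{z/(2q)}$ and Jensen's inequality, the maximum over these sets satisfies
$$\mathbb E\max_S\prod_{n\in S}Z_n\le q^k\Big(\sum_S\mathbb E\,\mathrm e^{\frac12\sum_{n\in S}Z_n}\Big)^{1/q}\le q^k(2D^2)^{k/q}=(\mathrm eq)^k.\tag{4}$$

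*Step 2: one chain.* Let $f\notin\mu$ have $\kappa_f\le A$. For $u\ge0$, put $z=\max\{1,\kappa_f-u\}$. By (1),
$$\Pr\{\gamma_f\le u,\ x_f>1\mid\mathcal R\}=1-\frac{F_f(z)}{F_f(\kappa_f)}\le\psi_f(z)-\psi_f(\kappa_f)\le\psi_f(\kappa_f)(\mathrm e^{Lu}-1).$$
Integrating against $\delta^{-1}\mathrm e^{-u/\delta}\,du$ and using $L\delta\le1/2$ gives
$$\mathbb E\big[\mathrm e^{-\gamma_f/\delta}\mathbf 1\{x_f>1\}\mid\mathcal R\big]\le2L\delta\,\psi_f(\kappa_f).$$
By conditional independence and Markov's inequality, a given chain is tight with conditional probability at most $(2\mathrm eL\delta)^k\prod_i\psi_{f_i}(\kappa_{f_i})$.

*Step 3: all chains.* Given $\mu$, the CU $m_1$ determines $n_1$, and $f_i$ determines $n_{i+1}$. Hence the products $\prod_i\psi_{f_i}(\kappa_{f_i})/Z_{n_i}$ sum to at most one over the chains starting at $m_1$. The sum of $\prod_i\psi_{f_i}(\kappa_{f_i})$ over these chains is therefore at most the maximum in (4). Summing over $m_1$,
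$$\mathbb EQ\le M(2\mathrm e^2L\delta q)^k\le M\mathrm e^{-k},$$
because $2\mathrm e^3<41$. ∎

We now compare $\mu$ with a matching built from estimates. Let $\nu$ be the greedy matching of a vector $y$, with ties broken by a fixed order of the links. Let $U_g\le A$ and $r_g\in(0,\infty]$ be given for each link. Call a link $g$ of the symmetric difference $\mu\triangle\nu$ a *witness* if one of the following holds:

- **(W1)** $x_g$ or $y_g$ lies outside $[U_g-2r_g,U_g]$;
- **(W2)** $g\in\nu$ and $r_g>\delta/4$;
- **(W3)** $g\in\nu$, $\gamma_g(x)\le2r_g$ and $\kappa_g(x)\le A$;
- **(W4)** $g\in\mu$, $\gamma_g(y)\le2r_g$ and $\kappa_g(y)\le A$.

The next lemma is deterministic, so $y$, $U$ and $r$ may depend on $x$ in any way.

**Lemma 3.** If there are $W$ witnesses, then $|\mu\triangle\nu|\le(4k+5)(W+Q)$. If $y=U$, this remains true with (W4) omitted.

*Proof:* The components of $\mu\triangle\nu$ are alternating paths and cycles. Rank the links by $U$, using the fixed order for ties. A *peak* is a link that ranks above all its neighbors in its component.

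Let $g$ be a peak such that neither $g$ nor a neighbor satisfies (W1). Suppose $g\in\nu$. An endpoint $v$ of $g$ is either unmatched in $\mu$, so that $c_v=x_0<y_g\le U_g$, or lies on a neighbor $e\in\mu$, so that $c_v=x_e\le U_e\le U_g$. Thus
$$\kappa_g(x)\le U_g\le\min\{A,x_g+2r_g\},$$
and (W3) holds. If $g\in\mu$, the same argument with $x$ and $y$ exchanged gives (W4). When $y=U$, the case $g\in\mu$ cannot occur, since $y_g\ge x_g>x_0$ and the greedy scan of $y$ would select $g$. So every peak is a witness or is next to one.

Start at any link of $\mu\triangle\nu$ and move repeatedly to a neighbor of higher rank. Stop at a peak or after $2k+1$ moves. Suppose that no witness lies within distance $2k+2$ of the start. Then the walk visits $2k+2$ distinct links, none of them a witness. These contain a path $e_1,f_1,\dots,f_k,e_{k+1}$ with $e_i\in\mu$ and $f_i\in\nu$, which we number from its CU end.

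The values $U$ are monotone along this path, and $x_0<U_{e_i}\le A$. Therefore
$$\kappa_{f_i}\le\max\{U_{e_i},U_{e_{i+1}}\}\le A,\qquad x_{f_i}\ge\min\{U_{e_i},U_{e_{i+1}}\}-\delta/2>1.$$
The gaps sum to at most $|U_{e_1}-U_{e_{k+1}}|+k\delta/2\le A+k\delta/2\le k\delta$. So $e_1$ is the first link of a tight chain.

Every link of $\mu\triangle\nu$ is thus within distance $2k+2$, along its component, of a witness or of the first link of a tight chain. Each such link accounts for at most $4k+5$ links. ∎

### B. Learning Algorithm

Frames are grouped into periods, and period $b$ has $2k(b)$ frames. Each frame contains one round of control messages and one data transmission. Each CU knows the prior and the sampling law of its own links. All users know $D$ and $\Lambda$, and share the frame clock.

> **Algorithm 1: Posterior Sampling with Best Replies.** For $b=1,2,\dots$:
>
> 1. Each CU draws $y_e^b$ for each of its links, independently, from the posterior of $x_e$ given that link's samples so far.
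> 2. Each D2D pair discards its held proposal and sets its *level* to $x_0$.
> 3. In the control round of each frame:
>    - a) Each CU with no held proposal considers its links $e=(m,n)$ for which $y^b_e$ exceeds the level of $n$. It proposes on the one with the largest $y_e^b$, if there is one.
>    - b) Each D2D pair holds the proposal of largest value among its new and held proposals, and announces this value as its level.
> 4. Throughout period $b$, data are sent on the links held at the end of period $b-1$, with time allocations $\alpha^*(y_e^{b-1})$. No link is used in period 1.

Step 3 is deferred acceptance [2], with proposals that are certain to fail skipped.

**Lemma 4.** Run step 3 for $2k$ rounds on a vector $x$ satisfying (A1). The expected number of links of $\mu$ that are not held at the end is at most $2M\mathrm e^{-k}$. The expected number of CUs whose held partner differs from their partner in $\mu$ is at most $4M\mathrm e^{-k}$.

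*Proof:* We claim that every proposal $g=(m,n)$ satisfies $c_m\le x_g\le c_n$. Assume this for earlier rounds. If $m$ is not held, its link in $\mu$, if any, is then available, so $x_g\ge c_m$. If $g\in\mu$, then $x_g=c_n$. Otherwise $x_g>c_m$, and stability gives $x_g\le c_n$. This proves the claim. In particular, a link of $\mu$ is held forever once it is proposed.

Suppose $e=(m,n)\in\mu$ is not held after round $j\ge1$. In that round $m$ proposed on, or was already held on, a link $f=(m,n')$ with $x_e<x_f<c_{n'}$. The level of $n'$ after round $j-1$ was at most $x_f$. So $n'$ has a link in $\mu$ that was not held after round $j-1$.

Repeating this from $j=2k$ gives an alternating path $e_1,f_1,\dots,e_{2k},f_{2k},e$ with strictly decreasing gains. There are two cases.

- If $x_{e_{k+1}}\le A$, then $e_{k+1},f_{k+1},\dots,f_{2k}$ is a chain ending at $m$ with total gap at most $A$. It is tight, and Lemma 2 applies.
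- Otherwise the first $2k$ links all have gain above $A$. The expected number of simple paths of $4k$ links that start at a CU and have this property is at most $MD^{4k}\mathrm e^{-6k\ell}\le M\mathrm e^{-k}$.

This proves the first bound. If a CU unmatched in $\mu$ is held by $n$, the claim shows that $n$ has a link in $\mu$, and that link is not held. The second bound follows. ∎

**Theorem 1.** Assume (A1), (A2) and tie-breaking by gain. On every network with at most $D$ links per user, Algorithm 1 satisfies, for every $t\ge1$,
$$\varepsilon(t)\le C\left(\frac{\beta\ln^7(Dt)}{\sqrt t}+\frac{D\ln^{12}(Dt)}{t}\right),$$
where $C$ depends only on $\Lambda$ and $\alpha_L$.

*Proof:* Let $\mathcal H_b$ be everything observed or drawn by the users before period $b$. Which links are sampled depends on $x$ only through earlier samples. So the law of $x$ given $\mathcal H_b$ is the product of the posteriors in step 1, and
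$$x\text{ and }y^b\text{ are independent and identically distributed given }\mathcal H_b.\tag{5}$$

Let $\nu_b$ be the stable matching of $y^b$. By (5), $y^b$ has the law of $x$, so Lemma 4 applies to it with parameter $b$. The expected number of pairs $(f,b)$ such that $f\in\nu_b$ is not held at the end of period $b$ is therefore at most
$$\sum_{b\ge1}2M(b+2)^{-2}\le M.\tag{6}$$

*Step 1: confidence intervals.* Fix $B$ and the parameters that go with it. Regard the samples of each link as generated in advance. Bernstein's inequality [22, Thm. 2.8.1] and (A2) show that the mean of the first $j$ samples deviates from $x_e$ by more than $u$ with probability at most $2\exp(-cj\min\{u^2/\Lambda^2,u/\Lambda\})$, for an absolute $c>0$. Choose $\rho=O(\ell)$ so that this is at most $\mathrm e^{-3\ell}$ for $u=\rho/\sqrt j$ and all $j\ge1$.

In period $b\le B$, let $j_e$ be the number of earlier periods in which $e$ was used, and let $\hat x_e$ be the mean of its first $j_e$ samples. Put
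$$r_e=\rho/\sqrt{j_e},\qquad U_e=\min\{A,\hat x_e+r_e\},\tag{7}$$
with $r_e=\infty$ and $U_e=A$ when $j_e=0$. These numbers are determined by $\mathcal H_b$. We apply Lemma 3 to $y^b$ for each $b\le B$.

*Step 2: counting witnesses.* The gain $x_e$ lies outside $[U_e-2r_e,U_e]$ with probability at most $(B+1)\mathrm e^{-3\ell}$. By (5), the same holds for $y_e^b$. There are at most $MD$ links, so the expected total number of (W1) witnesses is at most $2M$.

A link held at the end of period $b$ is used in period $b+1$. Hence, for any $J\ge0$, there are at most $J+2$ periods that begin with $j_f\le J$ and end with $f$ held.

A (W2) witness has $j_f<16\rho^2/\delta^2$. A (W3) witness that is not (W2) has
$$f\notin\mu,\qquad\gamma_f\le\delta/2,\qquad\kappa_f\le A,\qquad j_f\le4\rho^2/\gamma_f^2.$$
Let $\mathcal F$ be the set of links satisfying the first three conditions. It does not depend on $b$. By Lemma 1,
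$$\mathbb E\sum_{f\in\mathcal F}\min\Big\{B,\frac{4\rho^2}{\gamma_f^2}\Big\}=\int_0^B\mathbb E\,\#\Big\{f\in\mathcal F:\gamma_f\le\frac{2\rho}{\sqrt s}\Big\}\,ds\le8L\rho\beta M\sqrt B .$$
Together with (6), the expected total number of witnesses of types (W2) and (W3) is at most
$$8L\rho\beta M\sqrt B+MD(16\rho^2/\delta^2+4)+M.$$

Exchanging $x$ and $y^b$ turns (W4) into (W3). By (5), these two types have equal expected counts. Finally, $B\,\mathbb EQ\le M$ by Lemma 2. Lemma 3 now gives
$$\sum_{b=1}^B\mathbb E|\mu\triangle\nu_b|=O\big(M(\beta\ell^5\sqrt B+D\ell^9)\big).\tag{8}$$

*Step 3: a single frame.* By (5),
$$\Pr\{\nu_b(m)=\mu(m)\}=\sum_n\mathbb E\big[\Pr\{\mu(m)=n\mid\mathcal H_b\}^2\big],$$
where the sum includes $n=\emptyset$. Each conditional probability is a martingale in $b$, so the right side is nondecreasing in $b$. The expected fraction of CUs on which $\nu_B$ and $\mu$ differ is thus at most its average over $b\le B$. By (8) and Lemma 4, every frame $t$ of period $B+1$ satisfies
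$$\varepsilon(t)=O(\beta\ell^5/\sqrt B+D\ell^9/B).$$

For such a frame, $B\le t\le2(B+1)k(B+1)$. Hence $\ell=O(\ln(Dt))$ and $B=\Omega(t/\ln^3(Dt))$, which proves the bound. In period 1 we have $t=O(\ln^3(3D))$, and the stated bound exceeds one if $C$ is large enough. ∎

The laws need not be known if the base station broadcasts the CUs' announcements, as in [1]. Fix a horizon $T$ and use (7) with $B=T$, where $j_e$ now counts frames. In the *optimistic rule*, each CU announces the new value $U_e$ of the link it has just used. Every CU then computes the greedy matching of $U$ and proposes to its partner in it. This is the optimistic approach of [4], [8].

**Theorem 2.** Under the assumptions of Theorem 1, the optimistic rule, which uses no information about the laws beyond $\Lambda$, satisfies
$$\frac1T\sum_{t=1}^T\varepsilon(t)\le C\left(\frac{\beta\ln^5(DT)}{\sqrt T}+\frac{D\ln^9(DT)}T\right).$$

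*Proof:* Apply Lemma 3 in each frame with $y=U$, omitting (W4). Here $y_g$ always lies in its interval, and every selected link is used at once. The bounds on (W1)–(W3) and on $Q$ in Step 2 above therefore hold without (5) or (6). They give (8) with $B=T$. ∎

**Remark 1.** Theorem 2 also applies when (A1) and (A2) hold only conditionally on unknown common effects, such as shadowing shared by all links of a D2D pair. Condition on these effects and then average.

**Remark 2.** In Theorem 1, the whole matching equals $\mu$ with probability at least $1-M\varepsilon(t)$. Under our assumptions, this gives the mode of convergence proved in [1], together with a rate.

### C. Implementation Issues

In each frame of Algorithm 1, a CU sends at most one proposal, consisting of an address and a number. A D2D pair announces one held proposal to its neighbors. A CU stores at most $D$ posteriors and compares at most $D$ levels per frame. No user needs to know the size of the network, and no message travels beyond a neighbor.

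## IV. Lower Bounds

We now allow any algorithm, including a centralized one that knows the priors. We use the Gaussian model with $\bar a\ge x_0$. The constants $c>0$ depend only on $\bar a$, $\sigma$ and $\alpha_L$.

Put $u=\sigma/(2\sqrt t)$. Suppose two gain vectors differ on one link only, by at most $2u$. That link is sampled fewer than $t$ times before frame $t$, so the two laws of $\pi_t$ have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. This gives the following fact.

**(P)** If a decision read from $\pi_t$ has different correct values under the two vectors, its two error probabilities sum to at least $1/2$.

**Theorem 3.** In the Gaussian model with tie-breaking by gain, the following hold for every algorithm.

1. On every network, $\varepsilon(t)\ge c\beta/\sqrt t$ for all $t$.
2. For every $M$ and $D\ge2$, there is a network with at most $D$ links per user on which $\frac1T\sum_{t\le T}\varepsilon(t)\ge c\min\{1,D/T\}$ for all $T$.

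*Proof:* 1) Fix a link $g$ with prior density $p$, and condition on the other gains. By (2), $g\in\mu$ exactly when $x_g$ exceeds a fixed number $\kappa\ge x_0$. Applying (P) to the values $\kappa+s$ and $\kappa-s$, the conditional probability that $g\in\mu\triangle\pi_t$ is at least
$$\frac12\int_0^u\min\{p(\kappa+s),p(\kappa-s)\}\,ds .$$

If $\kappa\ge a_g$, the integral equals $\Pr\{\kappa<x_g<\kappa+u\}$. This is at least $cu\Pr\{x_g>\kappa\}$, because the Gaussian hazard rate above the mean is at least $\sqrt{2/\pi}/\sigma$. If $\kappa<a_g$, both arguments of $p$ are within $\bar a+\sigma$ of $a_g$, so the integral is at least $cu$.

In both cases, averaging gives $\Pr\{g\in\mu\triangle\pi_t\}\ge cu\Pr\{g\in\mu\}$. Sum over $g$. A CU with the wrong partner lies on at most two links of $\mu\triangle\pi_t$, and any other CU lies on none.

2) Give each CU its own $D$ D2D pairs, and set every $a_e=x_0$. List the links of a CU in order of first use, with unused links last. The gain of an unused link is independent of the past, so the gains in this list are i.i.d.

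The CU is correct in frame $t$ only if its best link is among the first $t$ in the list, or it has no acceptable link. This has probability at most $t/D+2^{-D}$, which is at most $3/4$ for $t\le D/2$. Average over $t$. ∎

**Remark 3.** In the Gaussian model, Algorithm 1 is therefore optimal up to powers of $\ln(Dt)$ on every network once $t\ge(D/\beta)^2$. In this range, splitting users into groups cannot reduce $\varepsilon(t)$ by more than such factors.

The last result shows that the tie-breaking hypothesis cannot be dropped. Let $\alpha_L=\alpha_U$, so that all offers are equal, and let D2D pairs break ties by a fixed order of the CUs. The stable matching for these preferences lets the CUs choose in that order, each taking its best acceptable free D2D pair.

**Theorem 4.** In the Gaussian model, measure $\varepsilon(t)$ against this matching. For every sufficiently large integer $h$, there are a network with at most $D=3h^2$ links per user and an order of its CUs such that every algorithm has $\varepsilon(t)\ge c\sqrt{D/t}$ for all $t\ge D^2$.

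*Proof:* Set every $a_e=x_0$. There are $2h^2$ *basic* D2D pairs and $h^2$ *spare* ones. The CUs come in three groups, in this order:

- $2h^2$ CUs, each linked only to its own basic pair;
- $h^2-3h$ CUs, each linked to all basic pairs;
- $h^2$ CUs, of which the $i$th is linked to all basic pairs and to the first $i$ spare pairs.

For a link $g$ of the first group, let $E_g$ be the event that $x_g\in(x_0,x_0+u)$ and no other gain in that group is within $u$ of $x_0$. Each gain is that close with probability at most $0.4/\sqrt t$. Since $t\ge D^2$, we have $\Pr(E_g)\ge c/\sqrt t$.

For $x\in E_g$, let $x'$ be obtained by reflecting $x_g$ about $x_0$. Reflection preserves the prior. The events $E_g$ and their images are all pairwise disjoint.

Condition on $E_g$. Under $x$, the number $Y$ of basic pairs left free by the first group is binomial with parameters $2h^2-1$ and $1/2$. Thus $\mathbb E(Y-h^2)^2=h^2/2$, and $|Y-h^2|\le h$ with probability at least $1/2$.

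Suppose this holds. As long as each later CU takes a pair, every CU of the second group sees at least $2h+1$ free pairs, and every CU of the third group sees between $2h+1$ and $4h+1$. Each finds no acceptable free pair with probability at most $2^{-2h}$. Fix a CU $m$ of the third group. For large $h$, with probability at least $1/4$, the bound on $Y$ holds and all CUs between the first group and $m$ take a pair.

On this event, the free set under $x'$ equals the free set under $x$ plus exactly one pair, from the end of the first group until $m$ chooses. Indeed, each CU either makes the same choice under both vectors, or takes the additional pair under $x'$. In the latter case its choice under $x$ becomes the additional pair. That pair is linked to all later CUs.

The gains of $m$ are independent of the earlier choices. So under $x'$ it takes the additional pair with probability at least $1/(8h+4)$, and its partners under $x$ and $x'$ then differ. By (P) and disjointness, $m$ has the wrong partner in frame $t$ with probability at least
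$$\frac12\sum_g\Pr(E_g)\cdot\frac14\cdot\frac1{8h+4}\ge\frac{ch}{\sqrt t}.$$
The third group contains at least a quarter of the CUs. ∎

## V. Conclusion

With independent, smoothly distributed relay rates and tie-breaking by gain, CUs can learn their exact stable partners at a rate that depends on the number of neighbors but not on the number of users. Local signaling suffices when each CU knows the laws of its own links. In the Gaussian model the leading term is optimal on every network up to logarithmic factors, and breaking ties by a fixed order can cost a polynomial factor in $D$. The logarithmic powers in our bounds are large and have not been optimized. It remains open whether a purely local algorithm attains the same rate without knowing the laws.

## References

[1] Y. Yuan, T. Yang, H. Feng, and B. Hu, "Learning for matching game in cooperative D2D communication with incomplete information," *IEEE Trans. Veh. Technol.*, 2019.

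[2] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, 1962.

[3] Y. A. Gonczarowski, N. Nisan, R. Ostrovsky, and W. Rosenbaum, "A stable marriage requires communication," arXiv:1405.7709.

[4] L. T. Liu, H. Mania, and M. I. Jordan, "Competing bandits in matching markets," in *Proc. AISTATS*, 2020.

[5] L. T. Liu, F. Ruan, H. Mania, and M. I. Jordan, "Bandit learning in decentralized matching markets," *J. Mach. Learn. Res.*, 2021.

[6] F. Kong and S. Li, "Player-optimal stable regret for bandit learning in matching markets," in *Proc. SODA*, 2023.

[7] F. Kong, Z. Wang, and S. Li, "Improved analysis for bandit learning in matching markets," in *Proc. NeurIPS*, 2024.

[8] S. H. Cen and D. Shah, "Regret, stability & fairness in matching markets with bandit learners," in *Proc. AISTATS*, 2022.

[9] C. Maheshwari, S. Sastry, and E. Mazumdar, "Decentralized, communication- and coordination-free learning in structured matching markets," in *Proc. NeurIPS*, 2022.

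[10] F. Kong, J. Yin, and S. Li, "Thompson sampling for bandit learning in matching markets," in *Proc. IJCAI*, 2022.

[11] L. Xu, G. Ma, P. Weng, and Z. Xia, "Exact regret frontiers and externality scheduling in centralized serial-dictatorship bandits," arXiv:2609.19963.

[12] A. Athanasopoulos, A.-M. George, and C. Dimitrakakis, "Probably correct optimal stable matching under two-sided uncertainty," arXiv:2607.04824.

[13] M. Jagadeesan, A. Wei, Y. Wang, M. I. Jordan, and J. Steinhardt, "Learning equilibria in matching markets from bandit feedback," in *Proc. NeurIPS*, 2021.

[14] P. Floréen, P. Kaski, V. Polishchuk, and J. Suomela, "Almost stable matchings by truncating the Gale–Shapley algorithm," *Algorithmica*, 2010.

[15] R. Ostrovsky and W. Rosenbaum, "Fast distributed almost stable matchings," in *Proc. PODC*, 2015.

[16] Y.-J. Chang and K. Chatterjee, "A few shared random bits suffice for constant-round almost stable matching," arXiv:2608.24102.

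[17] M. Pycia, "Stability and preference alignment in matching and coalition formation," *Econometrica*, 2012.

[18] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, 2006.

[19] G. E. Blelloch, J. T. Fineman, and J. Shun, "Greedy sequential maximal independent set and matching are parallel on average," in *Proc. SPAA*, 2012.

[20] M. Fischer and A. Noever, "Tight analysis of parallel randomized greedy MIS," in *Proc. SODA*, 2018.

[21] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Math. Oper. Res.*, 2014.

[22] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
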